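# LIMITS OF THRESHOLDING IN BASES AND TIGHT FRAMES UNDER I.I.D. HEAVY-TAILED NOISE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Double thresholding of wavelet coefficients has been proposed for removing heavy-tailed noise. We ask how much noise can be removed by acting on coefficients one at a time, when the noise is i.i.d. in the sample domain. The transform and the rules are arbitrary, but are fixed before the data are seen. For $K$ samples, Hölder–Zygmund smoothness $s$ and symmetric $\alpha$-stable noise with $\alpha<2$, we find the exact order of the minimax mean squared error in orthonormal bases and in tight frames. No orthonormal basis is consistent when $\alpha\le1$. Tight frames of unrestricted size attain the rate $K^{-\min(\alpha/2,\,2s/(2s+1))}$, multiplied by $\log K$ when the two exponents coincide, and cannot improve on it. For Gaussian signals satisfying a mean-square Hölder condition, we also find the sharp constant in front of $K^{-\alpha/2}$.

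## 1 Introduction

Leporini and Pesquet [12] showed that MAP estimation with exponential power priors and Cauchy noise leads to *double thresholding* rules, which remove both small and very large coefficients. The soft version is

$$\eta(t)=\operatorname{sign}(t)\max(0,|t|-\chi^1)\,\mathbb I_{|t|<\chi^2}.\tag{1}$$

Their model makes the noise independent in the wavelet domain. We consider instead

$$y(k)=x(k)+n(k),\qquad k\in\{1,\dots,K\},\quad K=2^J,$$

where the samples $n(k)$ are i.i.d. with a continuous positive density $p$. Each outlier then affects many coefficients. Can a suitable transform and suitable scalar rules still remove the noise?

We call *shrinkage estimate* any estimate of the form

$$\widehat x=\sum_{m=1}^M\eta_m(\langle y,\varphi_m\rangle)\,\varphi_m,\qquad \sum_{m=1}^M\varphi_m\varphi_m^T=I,\tag{2}$$

with locally bounded Borel rules $\eta_m$. The frame, its size and the rules may depend on $K$, $p$ and the signal model, but not on the data. The risk is $K^{-1}E\|\widehat x-x\|^2$. Most of our results assume that

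$$p\text{ is even and }p(t)\sim c_p|t|^{-1-\alpha}\text{ as }|t|\to\infty,\qquad c_p>0,\quad 0<\alpha<2.\tag{T}$$

The stable law with characteristic function $e^{-|u|^\alpha}$ satisfies (T) with $c_p=\Gamma(1+\alpha)\sin(\pi\alpha/2)/\pi$.

Wavelet thresholding is known to reach the Gaussian rate $K^{-2s/(2s+1)}$ when the noise has enough moments [2]; see also [13]. For heavier tails, a preliminary median filter restores this rate [2, 3], and the failure of standard thresholding in Cauchy noise is noted in [3]. Lower bounds for least squares under heavy tails appear in [9]. Gribonval and Nikolova [8] found a qualitative obstruction: under non-Gaussian noise, multivariate posterior means need not be proximity operators. To our knowledge, the best risk over all rules and all tight frames has not been determined.

We determine its order under (T) in Proposition 5, and treat orthonormal bases under stable noise in Proposition 6. Proposition 7 gives a sharp constant. The main tool is an information inequality for estimates that are gradient fields.

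## 2 Connections between shrinkage rules and gradient fields

A *gradient estimate* is a map $g$ equal almost everywhere to $\nabla\Phi$, for some locally Lipschitz $\Phi:\mathbb R^K\to\mathbb R$. Examples include cycle spinning [4] and least squares denoising with any penalty, convex or not, for which a minimizer always exists. Indeed, such a minimizer is a subgradient of a finite convex function of $y$ [8, Theorem 1].

Scalar functions act on vectors componentwise, and $\odot$ is the componentwise product. The letters $c,C$ denote positive constants independent of $K$.

**Proposition 1** *Every shrinkage estimate is a gradient estimate. Conversely, let $\mu$ be an absolutely continuous probability on $\mathbb R^K$. Every gradient estimate in $L^2(\mu)$ is a limit in $L^2(\mu)$ of shrinkage estimates that are bounded together with all their derivatives.*

*Proof.* The estimate (2) is almost everywhere the gradient of $\sum_mH_m(\langle y,\varphi_m\rangle)$, where $H_m$ is a primitive of $\eta_m$.

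The converse is a variant of the density of ridge functions [10]. Each of the following steps changes $\nabla\Phi$ arbitrarily little in $L^2(\mu)$.

1. Clip $\Phi$ at $\pm T$ with $T$ large. This multiplies its gradient by $\mathbb I_{|\Phi|<T}$ almost everywhere.
2. Multiply by a smooth cutoff of radius $R\gg T$.
3. Mollify. The gradients converge boundedly almost everywhere.
4. Periodize with a large period and take a partial Fourier sum. These sums converge in $C^1$.

The resulting gradient has the form $\sum_mc_m\sin(\langle y,\omega_m\rangle+d_m)\omega_m$. Put $\varphi_m=\epsilon\omega_m$, with $\epsilon$ so small that $P=\sum\varphi_m\varphi_m^T\le I$. Adding the columns of $(I-P)^{1/2}$ with zero rules gives the form (2). □

Thus the two classes have the same Bayes risk for every square integrable prior. Under (T),

$$p(t-u)\le C(1+|u|)^{1+\alpha}p(t).\tag{3}$$

Taking for $\mu$ the law of $n$, we see that they also have the same minimax risk on every bounded set of signals.

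Now define the nondecreasing function

$$F(\lambda)=\sup_{q\in C^1_c(\mathbb R)}\left\{2\int q-\int\frac{q'^2+q^2/\lambda}{p}\right\},\qquad F(0)=0.$$

Let $w$ be either the standard Gaussian density or the density $\pi^{-1}\cos^2(t/2)$ on $[-\pi,\pi]$. Both have Fisher information 1. The next proof follows that of the van Trees inequality [7], with one additional step that exchanges two partial derivatives.

**Proposition 2** *Let $x=U\xi$, where $U$ is a matrix and $\xi$ is independent of $n$, with i.i.d. components of density $w$. Let $\lambda_l$ be the eigenvalues of $UU^T$. Every gradient estimate satisfies*

$$E\|g(y)-x\|^2\ge\sum_lF(\lambda_l).\tag{4}$$

*Proof.* We may assume that the risk is finite. By Proposition 1, we may then assume that $g$ is bounded together with its derivatives.

Let $\psi_l$ be orthonormal eigenvectors for the positive eigenvalues, and put

$$S_l=-\lambda_l^{-1}\langle U^T\psi_l,(w'/w)(\xi)\rangle .$$

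These variables are centred and uncorrelated, with variances $1/\lambda_l$. For smooth $G$ with bounded gradient, integration by parts in $\xi$ gives $E[S_lG(x)]=E[\partial_{\psi_l}G(x)]$.

Since $g$ is a gradient, $\partial_{\psi_l}g_k=\partial_k\langle g,\psi_l\rangle$. Choose $q_l\in C_c^1(\mathbb R)$ and multiply this identity by $(q_l/p)(n(k))$. Integrate by parts, in $\xi$ on the left and in $n(k)$ on the right:

$$E\Big[\frac{q_l}{p}(n(k))\,S_l\,g_k(y)\Big]=-E\Big[\frac{q_l'}{p}(n(k))\,\langle g(y),\psi_l\rangle\Big].$$

Write $g(y)=x+\delta$. We have $E[S_lx(k)]=\psi_l(k)$, and $(q_l'/p)(n(k))$ is centred and independent of $x$. Multiplying by $\psi_l(k)$ and summing over $k$ and $l$ therefore gives

$$\sum_l\int q_l=-E\langle\delta,Z_1+Z_2\rangle,$$

where

$$Z_1=\sum_lS_l\,\frac{q_l}{p}(n)\odot\psi_l,\qquad Z_2=\sum_l\Big\langle\frac{q_l'}{p}(n),\psi_l\Big\rangle\psi_l .$$

By independence,

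$$E\langle Z_1,Z_2\rangle=0,\qquad E\|Z_1\|^2=\sum_l\int\frac{q_l^2}{\lambda_lp},\qquad E\|Z_2\|^2=\sum_l\int\frac{q_l'^2}{p}.$$

Expanding $E\|\delta+Z_1+Z_2\|^2\ge0$ and optimizing each $q_l$ proves (4). □

The bound does not depend on the eigenvectors, and does not require (T). It contains a nonlinear Gauss–Markov property. Indeed, setting $b=-q'/p$ shows that $F(\infty)$ is the supremum of $E[2n(1)b(n(1))-b(n(1))^2]$ over centred continuous $b$ with compact support. Approximating centred truncations of the identity shows that this supremum is the noise variance $\sigma^2\le\infty$. Hence every gradient estimate has $\sup_xE\|g(y)-x\|^2\ge d\sigma^2$ on any subspace of dimension $d$. For centred noise, orthogonal projection attains this value.

We next evaluate the bound under (T). Put

$$\kappa_p=\frac{2^{-\alpha}\pi^2c_p}{\Gamma(\frac{1+\alpha}2)^2\sin(\pi\alpha/2)}.\tag{5}$$

For the standard stable law, $\kappa_p=\sqrt\pi\,\Gamma(1+\alpha/2)/\Gamma((1+\alpha)/2)$. Let $\mathcal V$ be the set of odd $v\in C_c^\infty(\mathbb R)$ such that $v(t)=t$ near 0.

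**Proposition 3** *Under (T), we have $F(\lambda)\ge c\min(\lambda,\lambda^{1-\alpha/2})$. Moreover,*

$$\liminf_{\lambda\to\infty}\frac{F(\lambda)}{\lambda^{1-\alpha/2}}\ \ge\ \kappa_p=\inf_{v\in\mathcal V}\ \lim_{\tau\to\infty}\tau^\alpha E\Big[v\big(\tfrac{n(1)}\tau\big)^2+\big(1-v'(\tfrac{n(1)}\tau)\big)^2\Big].$$

*Proof.* Let $\mathcal H$ be the space of locally absolutely continuous functions on $(0,\infty)$ with

$$\|q\|_{\mathcal H}^2=\int_0^\infty(q^2+q'^2)\,t^{1+\alpha}dt<\infty.$$

The subspace $C_c^\infty(0,\infty)$ is dense. To see this, clip $q$, cut it off at both ends, and mollify. For bounded $q$, the derivative of a cutoff at distance $\epsilon$ from 0 contributes only $O(\epsilon^\alpha)$ to the squared norm. Define

$$\kappa=\sup_{q\in C_c^\infty(0,\infty)}\Big\{2\int q-\|q\|^2_{\mathcal H}\Big\},\qquad \kappa'=\inf_{v\in\mathcal V}\int_0^\infty\frac{v^2+(1-v')^2}{t^{1+\alpha}}\,dt.$$

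Testing $F(\tau^2)$ with $c_p\tau^{1-\alpha}q(|t|/\tau)$ shows that the lower limit in the statement is at least $2c_p\kappa$. By dominated convergence, the infimum in the statement is $2c_p\kappa'$.

We first show that $\kappa=\kappa'$. Let $(a,b)$ have least norm in the closure of the affine set $\{(v,1-v'):v\in\mathcal V\}$ in $L^2(t^{-1-\alpha}dt)^2$. It is orthogonal to $(u,-u')$ for all $u\in C_c^\infty(0,\infty)$. Thus $q_*=bt^{-1-\alpha}$ has derivative $-at^{-1-\alpha}$, and $\|q_*\|_{\mathcal H}^2=\kappa'$. For $q\in C_c^\infty(0,\infty)$, passing to the limit in $\int q=\int[q(1-v')-q'v]$ gives $\int q=\langle q,q_*\rangle_{\mathcal H}$. Hence $\kappa=\kappa'$.

To compute $\kappa$, use the Hankel transform

$$Q(\omega)=\int_0^\infty q(t)\,\mathcal J(t\omega)\,t^{1+\alpha}dt,\qquad \mathcal J(u)=u^{-\alpha/2}J_{\alpha/2}(u).$$

It is its own inverse, and maps $\mathcal H$ isometrically onto $L^2((1+\omega^2)\omega^{1+\alpha}d\omega)$. Weber's integral [14, §13.24] gives

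$$\int_0^\infty\mathcal J=A:=\frac{2^{-\alpha/2}\sqrt\pi}{\Gamma((1+\alpha)/2)}.$$

The partial integrals of $\mathcal J$ are bounded, so inversion yields $\int q=A\int_0^\infty Q(\omega)\omega^\alpha d\omega$ for $q\in C_c^\infty(0,\infty)$. The squared norm of this functional is

$$\kappa=A^2\int_0^\infty\frac{\omega^{\alpha-1}}{1+\omega^2}\,d\omega=\frac{A^2\pi}{2\sin(\pi\alpha/2)}.$$

Therefore $2c_p\kappa=\kappa_p$.

Finally, testing with $c\lambda$ times a fixed nonnegative bump gives $F(\lambda)\ge c'\lambda$ for $\lambda\le1$. The first assertion follows by monotonicity. □

## 3 Optimal rates and constants

We now construct a gradient estimate that matches (4). Fix a power of two $r>4/\alpha$, assume $K\ge r$, and divide the indices into consecutive blocks of length $r$. Let $m_k(y)$ be the median of the block containing $k$, taken as the average of the two middle values. We use the classical device of Winsorizing about a robust centre [11]:

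$$T_\tau(y)(k)=m_k(y)+\max\big(-\tau,\min(\tau,y(k)-m_k(y))\big).$$

Given an orthonormal family $(\psi_l)$ and thresholds $\tau_l\ge1$, set

$$\theta_l=\langle x,\psi_l\rangle,\qquad\widehat\theta_l=\langle T_{\tau_l}(y),\psi_l\rangle,\qquad\Phi(y)=\tfrac12\sum_l\widehat\theta_l^{\,2}.\tag{6}$$

Let $h$ be $x$ minus its block averages, and put $\Lambda=(1+\|h\|_\infty)^{r(1+\alpha)}$.

**Proposition 4** *Assume (T), and suppose that the $\tau_l$ take at most $\ell$ distinct values. For every fixed $x$,*

$$E\sum_l(\widehat\theta_l-\theta_l)^2\le C\Big(\sum_l\tau_l^{2-\alpha}+\ell\|h\|^2\Big),\tag{7}$$

$$E\Big\|\nabla\Phi(y)-\sum_l\theta_l\psi_l\Big\|^2\le C\Lambda\Big(\sum_l\big(\tau_l^{2-\alpha}+\theta_l^2\tau_l^{-\alpha}\big)+\ell^2\|h\|^2\Big),\tag{8}$$

*where $C$ depends only on $p$ and $r$.*

*Proof.* Write $\widehat\theta_l=\theta_l+N_l+b_l$, with $N_l=\langle T_{\tau_l}(n),\psi_l\rangle$. The maps $T_\tau$ are uniformly Lipschitz and commute with adding a constant to a block. Hence, for each $\tau$,

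$$\sum_{l:\tau_l=\tau}b_l^2\le\|T_\tau(h+n)-T_\tau(n)-h\|^2\le C\|h\|^2.\tag{9}$$

Since $P(|m_k(n)|>t)\le Ct^{-\alpha r/2}$, the median has finite variance. The inequality $|T_\tau(n)(k)|\le2|m_k(n)|+\min(\tau,|n(k)|)$ then gives $E\,T_\tau(n)(k)^2\le C\tau^{2-\alpha}$. The contributions $N_{l,B}$ of the blocks $B$ to $N_l$ are independent, and are centred by symmetry. Therefore

$$EN_l^2=\sum_BEN_{l,B}^2\le C\tau_l^{2-\alpha}.$$

Together with (9), this proves (7).

Put $t_k=|y(k)-m_k(y)|$, and let $(e_k)$ be the canonical basis. Almost everywhere,

$$\nabla\Phi=\sum_l\widehat\theta_l\psi_l+\sum_kD_k(\nabla m_k-e_k),\qquad D_k=\sum_{l:\tau_l<t_k}\widehat\theta_l\psi_l(k).$$

The vector $\nabla m_k-e_k$ has norm at most 2 and is supported in the block $B_k$ containing $k$. It is thus enough to bound $\sum_kED_k^2$.

Let $t=|n(1)-m_1(n)|$, so that $P(t>\tau)\le C\tau^{-\alpha}$. The variable $t_k$ is a function of the restriction of $h+n$ to $B_k$. By (3) and exchangeability,

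$$EG(t_k)\le C\Lambda\,EG(t)\qquad\text{for all }k\text{ and all }G\ge0.\tag{10}$$

Split $D_k$ into four parts according to $\widehat\theta_l=\theta_l+b_l+N_{l,B_k}+(N_l-N_{l,B_k})$.

- For the first part, (10) and orthonormality give a total contribution of at most $C\Lambda\sum_l\theta_l^2P(t>\tau_l)$.
- For the second, group the terms by threshold. Cauchy–Schwarz and (9) give $C\ell^2\|h\|^2$.
- The square of the third is at most $\sum_lN_{l,B_k}^2$, since $\sum_l\psi_l(k)^2\le1$. Its total contribution is at most $r\sum_lEN_l^2$.
- In the fourth, the variables $N_l-N_{l,B_k}$ are independent of $t_k$. Restoring the independent centred terms $N_{l,B_k}$ at a fixed threshold can only increase the second moment. Given $t_k=u$, that moment is therefore at most $G_k(u)=E\big(\sum_{\tau_l<u}N_l\psi_l(k)\big)^2$. Since $\sum_kG_k(u)\le\sum_lEN_l^2$, (10) bounds the total by $C\Lambda\sum_lEN_l^2$.

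These four bounds and (7) prove (8). □

For $s>0$, put $\nu=\lfloor s\rfloor+1$. The Hölder–Zygmund class $\mathcal X_s$ consists of the signals $x(k)=f(k/K)$, where $f$ is continuous on $[0,1]$, $|f|\le1$, and the differences of order $\nu$ satisfy $|\Delta_u^\nu f|\le u^s$. For $\gamma\ge0$, define

$$\varepsilon_K(\gamma)=\begin{cases}K^{-2s\gamma/(s+\gamma)}&\text{if }(2-\alpha)s<\alpha\gamma,\\ K^{-\alpha\gamma}\log K&\text{if }(2-\alpha)s=\alpha\gamma,\\ K^{-\alpha\gamma}&\text{if }(2-\alpha)s>\alpha\gamma.\end{cases}$$

With $\rho_j(\gamma)=K^\gamma2^{-j(s+\gamma)}$, summation of geometric series gives

$$\varepsilon_K(\gamma)\asymp\sum_{j:\rho_j\ge1}2^{-2js}\rho_j^{-\alpha}\asymp\sum_{j\ge0}2^{-2js}\min(1,\rho_j^{-\alpha}).\tag{11}$$

**Proposition 5** *Under (T), the minimax risk over $\mathcal X_s$ of shrinkage estimates, and of gradient estimates, is of exact order $\varepsilon_K(1/2)$. In particular, they reach the Gaussian rate $K^{-2s/(2s+1)}$ if and only if*

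$$s<\frac{\alpha}{4-2\alpha}.$$

*Unrestricted estimates reach that rate for every $s>0$.*

*Proof.* Write $a_j=\rho_j(1/2)$, so that $2^ja_j^2=K2^{-2js}$.

*Lower bound.* Let $\beta$ be a smooth bump supported in $(0,1)$ and equal to 1 on $[1/4,3/4]$. Take

$$f(t)=c_0\sum_{j=0}^{J-1}\sum_{i=0}^{2^j-1}2^{-js}\xi_{ji}\,\beta(2^jt-i),\tag{12}$$

where the $\xi_{ji}$ are i.i.d. with the compactly supported density $w$. We have

$$|\Delta_u^\nu f|\le Cc_0\sum_j2^{-js}\min(1,(2^ju)^\nu)\le C'c_0u^s.$$

For small $c_0$, the sampled signal $x=U\xi$ therefore always belongs to $\mathcal X_s$.

The $2^j$ columns $U_{ji}$ of level $j$ have disjoint supports and squared norms at least $ca_j^2$. Hence the $2^j$-th largest eigenvalue of $UU^T$ is at least $ca_j^2$. Propositions 2 and 3 give

$$E\|g(y)-x\|^2\ge\sum_{j<J}2^{j-1}F(ca_j^2)\ge c'\sum_{j:a_j\ge1}2^ja_j^{2-\alpha}\asymp K\varepsilon_K(1/2).$$

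*Upper bound.* We use a discrete version of Alpert's wavelets [1]. Let $\mathcal P_j$ be the space of vectors that are polynomial of degree less than $\nu$ on each of the $2^j$ dyadic blocks. Choose orthonormal bases of $\mathcal P_0$ and of each $\mathcal P_j\ominus\mathcal P_{j-1}$, the latter block by block. Level $j$ then has at most $\nu2^j$ vectors, each with at most $2K2^{-j}$ nonzero entries.

By Whitney's theorem [5], on each interval $I$ the function $f$ is uniformly within $C|I|^s$ of a polynomial of degree less than $\nu$. Thus the coefficients of level $j$ satisfy

$$|\theta_l|\le C_0a_j.\tag{13}$$

By Marchaud's inequality [5], $f$ is Hölder of every order $s'<\min(s,1)$, uniformly over the class. Choose such an $s'>s/(2s+1)$. Then $\|h\|^2\le CK^{1-2s'}$ and $\Lambda\le C$.

Apply (8) to the levels with $a_j\ge1$, taking $\tau_l=a_j$. Adding the energy of the other levels, we obtain

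$$E\|\nabla\Phi(y)-x\|^2\le C\sum_j2^j\min(a_j^2,a_j^{2-\alpha})+C(\log K)^2K^{1-2s'}\le C'K\varepsilon_K(1/2).$$

Proposition 1 transfers this bound to shrinkage estimates.

Finally, keep the same levels, take $\tau_l=1$, and use the estimate $\sum_l\widehat\theta_l\psi_l$. By (7) and (13), its risk is $O(K^{-2s/(2s+1)})$. □

Without redundancy, the parameter $1/2$ is replaced by a smaller one.

**Proposition 6** *Let the noise be symmetric $\alpha$-stable with $0<\alpha<2$, and put $\gamma=\max(0,1-1/\alpha)$. The minimax risk over $\mathcal X_s$ of shrinkage estimates in orthonormal bases, optimized over the basis and the rules, is of exact order $\varepsilon_K(\gamma)$. It stays bounded away from zero when $\alpha\le1$. When $\alpha>1$, its order is attained by the double thresholding rule (1) in a wavelet basis.*

*Proof.* Write $\rho_j=\rho_j(\gamma)$. For any vector $\varphi$, the variable $\langle n,\varphi\rangle$ has the law of $\sigma n(1)$, where $\sigma=\|\varphi\|_\alpha$.

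*Lower bound.* Use the prior (12), and fix a vector $\varphi$ of the basis. Put $V_j=\sum_i\langle U_{ji},\varphi\rangle^2$ and $V=\sum_jV_j$. By Propositions 2 and 3 in dimension one, every rule for this coefficient has mean squared error at least

$$\sigma^2F(V/\sigma^2)\ge c\min(V,\sigma^\alpha V^{1-\alpha/2}).$$

Let $I$ be the dyadic block supporting $U_{ji}$. Then

$$|\langle U_{ji},\varphi\rangle|\le C2^{-js}\|\varphi\mathbb I_I\|_1\le C\rho_j\|\varphi\mathbb I_I\|_\alpha.$$

Since $\alpha<2$, summing the squares gives $V_j\le C\rho_j^2\sigma^2$. We claim that

$$\sum_{j:\rho_j\ge1}V_j\rho_j^{-\alpha}\le C\min(V,\sigma^\alpha V^{1-\alpha/2}).$$

The bound by $V$ is immediate. The terms with $\rho_j\ge\sqrt V/\sigma$ add up to at most $\sigma^\alpha V^{1-\alpha/2}$. The others are bounded by $C\sigma^2\rho_j^{2-\alpha}$, a geometric sequence whose sum is at most $C'\sigma^\alpha V^{1-\alpha/2}$. This proves the claim.

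By Parseval's identity, the sum of $V_j$ over the basis is $\sum_i\|U_{ji}\|^2\ge cK2^{-2js}$. The lower bound now follows from (11).

*Upper bound.* If $\alpha\le1$, the zero estimate suffices. If $\alpha>1$, use the wavelet basis of Proposition 5. At level $j$,

$$\sigma\le(2K2^{-j})^{1/\alpha-1/2}\le Ca_j/\rho_j.$$

Discard the levels with $\rho_j<1$. On the others, apply (1) with $\chi^1=a_j/\rho_j$ and $\chi^2=2C_0a_j$, where $C_0\ge1$ is as in (13). The error in a coefficient is at most $\chi^1+3\min(|\langle n,\psi_l\rangle|,C_0a_j)$. Its second moment is therefore at most $Ca_j^2\rho_j^{-\alpha}$. Summing and using (11) concludes the proof. □

We finally show that (4) is asymptotically exact, including its constant.

**Proposition 7** *Assume (T). Let $f$ be a centred Gaussian process on $[0,1]$, independent of the noise, with $E(f(t)-f(t'))^2\le C|t-t'|^H$ for some $H>\alpha/2$. Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of its covariance operator, and let $x(k)$ be its average over $[(k-1)/K,k/K]$. The infimum $R_K$ of the Bayes risk over all shrinkage estimates satisfies*

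$$\lim_{K\to\infty}K^{\alpha/2}R_K=\kappa_p\sum_l\mu_l^{1-\alpha/2}\in[0,\infty].$$

*If the series converges, the unrestricted Bayes risk is $o(K^{-\alpha/2})$.*

*Proof.* Let $(\lambda_l,\psi_l)$ be the ordered eigenpairs of the covariance matrix of $x$. Divided by $K$, this matrix is the compression of the covariance operator to step functions. Hence $\lambda_l\le K\mu_l$ and $\lambda_l/K\to\mu_l$. The lower bound follows from Propositions 2 and 3 and Fatou's lemma.

For the upper bound, assume that the series converges and is nonzero. Fix $v\in\mathcal V$, and fix $d$ with $\mu_d>0$. The coefficients $\theta_l=\langle x,\psi_l\rangle$ are independent centred Gaussian variables with variances $\lambda_l$.

*The first $d$ components.* Put $v_l(t)=\sqrt{\lambda_l}\,v(t/\sqrt{\lambda_l})$ and $\Phi_1=\frac12\sum_{l\le d}\langle v_l(y),\psi_l\rangle^2$. Write

$$\langle v_l(y),\psi_l\rangle=\theta_l+N_l+b_l,\qquad N_l=\langle v_l(n),\psi_l\rangle.$$

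Then $\nabla\Phi_1-\sum_{l\le d}\theta_l\psi_l$ is the sum of the main term

$$\sum_{l\le d}\big[N_l\psi_l+\theta_l(v_l'(n)-1)\odot\psi_l\big]\tag{14}$$

and the remainder

$$\sum_{l\le d}\big[b_lv_l'(y)+\theta_l(v_l'(y)-v_l'(n))+N_l(v_l'(y)-1)\big]\odot\psi_l.\tag{15}$$

By independence and symmetry, the mean squared norm of (14) is exactly

$$\sum_{l\le d}E\big[v_l(n(1))^2+\lambda_l(1-v_l'(n(1)))^2\big].$$

Given $\epsilon>0$, Proposition 3 lets us choose $v$ so that this is at most $(\kappa_p+\epsilon)\sum_{l\le d}(K\mu_l)^{1-\alpha/2}$ for large $K$.

We show that (15) has mean squared norm $o(K^{1-\alpha/2})$. We have $|v_l'|\le C$ and $|v_l''|\le C/\sqrt K$, and $v_l'=1$ on $[-c\sqrt K,c\sqrt K]$. The variable $L=1+\|x\|_\infty$ satisfies $EL^q=O((\log K)^{q/2})$ for each $q>0$. Let $I_k$ be the indicator of $|n(k)|+L>c\sqrt K$. Given $x$, its mean is at most $CL^\alpha K^{-\alpha/2}$.

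Given $x$, the variables $v_l(y(k))-v_l(n(k))-x(k)$ are independent and bounded by $CLI_k$. Bounding the conditional variance and mean of $b_l$ separately, with $\|\psi_l\|_1\le\sqrt K$, gives

$$Eb_l^2\le C(\log K)^3(1+K^{1-\alpha}).$$

The second term of (15) contributes at most $CE[\theta_l^2L^2]/K=O(\log K)$.

For the third, remove from $N_l$ its $k$-th summand. That summand is bounded, because $\lambda_l\psi_l(k)^2\le Ex(k)^2\le C$. What remains is independent of $I_k$. Thus, uniformly in $k$,

$$E[N_l^2I_k]\le C(1+EN_l^2)\,EI_k=o(K^{1-\alpha/2}).$$

Since $|v_l'(y(k))-1|\le CI_k$, the remainder is negligible.

*The other components.* Let $\Phi_2$ be the potential (6) for the indices $l>d$ with $\lambda_l\ge1$. Take for $\tau_l$ the number $\sqrt{\lambda_l}$ rounded down to a power of two, so that $\ell=O(\log K)$. The $h(k)$ are centred Gaussian variables with variances $O(K^{-H})$, hence $E\Lambda^2\le C$.

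Apply (8) conditionally on $x$. Integrate using Cauchy–Schwarz and Gaussian fourth moments, and add the energy of the components with $\lambda_l<1$. This gives

$$E\Big\|\nabla\Phi_2-\sum_{l>d}\theta_l\psi_l\Big\|^2\le C\sum_{l>d}(K\mu_l)^{1-\alpha/2}+C(\log K)^2K^{1-H},$$

with $C$ independent of $d$. The last term is $o(K^{1-\alpha/2})$.

Now apply the triangle inequality in $L^2$ to $\nabla(\Phi_1+\Phi_2)$. Let $K\to\infty$, then $\epsilon\to0$, and let $d$ increase to the rank of the covariance operator. Proposition 1 gives the stated limit.

Finally, apply (7) with $\tau_l=1$ to all indices with $\lambda_l\ge1$. The unrestricted Bayes risk is at most $CK^{-1}\sum_l\min(1,K\mu_l)+CK^{-H}$. This is $o(K^{-\alpha/2})$ by dominated convergence. □

## 4 The Cauchy example

For standard Cauchy noise, $\alpha=1$ and $\kappa_p=\pi/2$. The first two rows below give the optimal risks, up to constants except in the entry marked $\sim$. The last row gives attainable risks.

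| | $\mathcal X_s$, $s<\frac12$ | $\mathcal X_{1/2}$ | $\mathcal X_s$, $s>\frac12$ | Constant signal with $\mathcal N(0,1)$ level |
|---|---|---|---|---|
| Best orthonormal basis | $1$ | $1$ | $1$ | $1$ |
| Best tight frame | $K^{-2s/(2s+1)}$ | $K^{-1/2}\log K$ | $K^{-1/2}$ | $\sim\frac\pi2K^{-1/2}$ |
| Unrestricted | $K^{-2s/(2s+1)}$ | $K^{-1/2}$ | $K^{-2s/(2s+1)}$ | $K^{-1}$ |

In the last column, the first entry follows from the scalar bound in the proof of Proposition 6, since $V=\langle\mathbf 1,\varphi\rangle^2\le\|\varphi\|_1^2$. The second is Proposition 7 with a single nonzero eigenvalue $\mu_1=1$. The third follows from (7).

These results are compatible with [12], where the Cauchy dispersion is fixed in the wavelet domain. If every noise coefficient has density $p$, the upper bound of Proposition 6 applies with $\sigma=1$ and $\rho_j=a_j$, and double thresholding has risk $O(\varepsilon_K(1/2))$. For noise that is i.i.d. in the sample domain, the best tight frame recovers exactly this order.

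## 5 Conclusion

For i.i.d. symmetric stable noise, we have determined the best rate of coefficientwise shrinkage over Hölder–Zygmund classes. Double thresholding is rate optimal among orthonormal methods when $1<\alpha<2$, and all such methods are inconsistent when $\alpha\le1$. Redundancy restores consistency, but the worst-case risk cannot fall below the order $K^{-\alpha/2}$. This floor comes from the gradient structure alone, so it also applies to least squares denoising with any fixed penalty.

The optimal gradient estimates are explicit, but we have not bounded the size of the frames that approximate them. The lower bounds concern mean squared error. They do not cover data-dependent thresholds, or reconstruction with a family different from the analysis family, since these need not produce gradient fields. The same is true of median-based methods [2, 3, 6].
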